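\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pricing Unfinished Experiments: Best Arm Identification\\ with Many Resources and Interim Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment often proceeds in stages, consumes several resources, and can be abandoned in light of its interim results. We study Best Arm Identification with Resource Constraints (BAIwRC) for such experiments, with arbitrary dependence among consumption, interim observations and reward. We make two contributions. First, we determine the \emph{effective consumption} of an arm when the gaps are small. It is a concave function $f(p)$ of a vector of resource prices, given explicitly by a Gittins index. With one resource, the attainable failure exponents are exactly those of a Gaussian bandit with deterministic consumption $f$, for any number of arms. Second, we determine how resources combine. The worst price vector gives the attainable exponents within a factor of two for any numbers of arms and resources. It gives them exactly for two arms, and also for any number of arms if the agent must certify its answer. In contrast, looking only at the scarcest of $L$ resources can overstate the exponent by a factor of $L$.
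\end{abstract}

\section{Introduction}

In best arm identification (BAI), an agent samples $K$ alternatives in order to find the one with the largest mean. The classical theory counts samples. \citet{LC24,LC26} replaced the count by hard budgets on $L$ resources, of which every pull consumes a random amount. Their guarantee for this problem, BAIwRC, rests on two ideas. An arm is summarized by one effective consumption per resource, and the failure exponent is set by a single bottleneck resource.

A pull in their model is indivisible. In the applications that motivate the model, a pull is usually a process that the agent can watch and cut short.
\begin{itemize}
\item \textit{Simulation.} The first part of a replication predicts both its output and its remaining running time.
\item \textit{Model selection.} A training run reports a learning curve while it consumes processor time and data.
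\item \textit{Laboratory screening.} A sample passes through several assays, and early readings determine which reagents the later ones need.
\end{itemize}
Abandoning pulls saves resources, but the completed pulls are then a biased sample. Moreover, the pulls worth abandoning to save one resource may be the pulls worth completing to save another. What does a unit of information about an arm cost, and how do the budgets combine? We answer both questions for large budgets and small gaps.

\subsection{Main Contributions}

First, we identify the effective consumption. Fix prices $p$ for the resources. Let $v_t$ be the variance of the reward that stage $t$ is expected to resolve. Let $\bar G_t$ be the running maximum of the Gittins index of priced consumption per unit of resolved variance. Then
\[
f(p)=\Big(\E\sum_t v_t\sqrt{\bar G_t}\Big)^2 .
\]

Second, we reduce BAIwRC to a classical problem. Let $\cR(\nu)$ be the set of gap-dependent failure exponents attainable near an instance $\nu$ whose means are tied. Let $\cR_G(d)$ be the set attainable with Gaussian arms, one resource and deterministic consumption $d=(d_1,\dots,d_K)$. Writing $f(p)=(f_1(p),\dots,f_K(p))$, we prove
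\begin{equation}\label{eq:main}
\tfrac12\bigcap_p\cR_G(f(p))\ \subseteq\ \cR(\nu)\ \subseteq\ \bigcap_p\cR_G(f(p)).
\end{equation}
The second inclusion is an equality if $L=1$ or $K=2$. It covers all strategies, including those that pause and resume many pulls and use biased estimators. Thus upper and lower bounds for the Gaussian problem transfer to BAIwRC, with a loss that depends on neither $K$, $L$ nor the number of stages.

Third, we obtain an exact and explicit exponent for all $K$ and $L$ when the agent must certify its answer. It is the Gaussian characteristic rate at consumption $f(p)$, minimized over $p$.

Finally, we show that the bottleneck principle fails. Since $f$ is concave, the worst price is in general a mixture of resources. Minimizing over single resources can be wrong by a factor of $L$.

Our bounds are asymptotic in the budget and local in the instance. They complement the finite-budget bounds of \citet{LC26}, which hold at all gaps for indivisible pulls.

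Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} state the guarantees and the lower bounds, and Section~\ref{sec:ex} gives examples. Complete proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

The closest work is that of \citet{LC24,LC26}, whose algorithm SH-RR adapts successive halving \citep{KKS13} to resource constraints. Fixed-budget BAI was developed by \citet{ABM10} and \citet{CL16}. With three or more arms, no strategy is optimal on all instances at once \citep{Go26}. One therefore compares whole guarantees, as \citet{KTH22} do, and this is why \eqref{eq:main} is a statement about sets. The Gaussian characteristic rate appears in \citet{GJ04} and \citet{GK16}, and with sampling costs in \citet{KZY24}. Small-gap exponents for two arms are studied by \citet{Ka22}, and Gaussian limits of bandit experiments by \citet{Ad25}. In all of these works a pull is indivisible.

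Other bandit models allow partial evaluations. In multi-fidelity BAI, the fidelity is chosen before the pull and bounds on its bias are known \citep{Po24}. \citet{JT16} treat each arm as a single deterministic learning curve. \citet{BH20} minimize regret when pulls that exceed a resource limit are censored.

Our sampling rule builds on Monte Carlo methodology. The product of work and variance as a measure of efficiency is analyzed by \citet{GW92}. \citet{GS03} and \citet{RG15} find optimal termination schedules that do not depend on the path. \citet{GS01} and \citet{Pr16} study unbiased termination that does. Sampling in inverse proportion to the square root of a cost that is correlated with the data is used by \citet{Ab15} and \citet{Ch18}. Our score is the augmented inverse probability estimator of \citet{RRZ94}.

Three further tools are borrowed. The running maximum of the index of \citet{Gi79} plays the role of the prevailing charge of \citet{We92}, and Proposition~\ref{prop:f} is a discrete form of the optimization method of \citet{BE04}. Multiplicative price updates are used for bandits with knapsacks by \citet{BKS18}. Our lower bounds use Skorokhod's embedding \citep[see][]{Du19}.

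\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$ and $[x]_a^b=\min\{b,\max\{a,x\}\}$, and we set $0\cdot\infty=0$. Vector inequalities are coordinatewise. The set $\Theta\subset\R^K$ consists of the vectors with a unique largest coordinate. For $\theta\in\Theta$, that coordinate is denoted by $*$, and $\Delta_k=\theta_*-\theta_k$ for $k\ne *$.

\section{Problem Formulation}\label{sec:model}

There are $K\ge2$ arms and $L$ resources, and a pull has $T$ stages. An instance is a tuple $Q=(Q_1,\dots,Q_K)$. Each pull of arm $k$ has an independent trajectory $(O_1,\dots,O_T)\sim Q_k$, with outcomes in standard Borel spaces. The outcome $O_t$ contains the consumption $D_t\in[0,1]^L$ of stage $t$ and any interim observation. The outcome $O_T$ also contains the reward $R\in\R$. Shorter pulls are padded with free stages.

We assume only that $\E e^{|R|}<\infty$, and we write $r(Q)\in\R^K$ for the mean rewards. The case $T=1$ contains the model of \citet{LC26}.

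\textbf{Dynamics.} At each step, the agent runs either the first stage of a new pull or the next stage of an unfinished pull. It pays for that stage and observes its outcome. Pulls may be left unfinished. The budget is $nC$, where $C\in(0,\infty)^L$ is fixed and $n>0$ is a scale. A strategy $\cA$ specifies, for every $n$, a randomized rule that stops almost surely and outputs an arm $\psi$. Its total consumption must be at most $nC$ on every sequence of outcomes.

\textbf{Objective.} For $r(Q)\in\Theta$, the failure exponent is
\[
\cE(\cA,Q)=\liminf_{n\to\infty}-\frac1n\log{\Pr}_Q(\psi\ne *).
\]
We use the same notation in two auxiliary problems.
\begin{itemize}
\item Let $\cP=\{p\in(0,\infty)^L:\ip pC=1\}$. In the \emph{priced problem} at $p\in\cP$, a stage costs $\ip p{D_t}$, and the only constraint is that the total cost is at most $n$. Every strategy for BAIwRC is a strategy for each priced problem.
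\item In the \emph{Gaussian problem} $\mathsf G(d)$, with $d\in(0,\infty)^K$, a pull of arm $k$ costs $d_k$ and returns an $\mathcal N(\theta_k,1)$ reward. The budget is $n$, and an instance is a vector $\theta$.
\end{itemize}

To describe small gaps, fix a \emph{base instance} $\nu$ in which all arms have the same mean. The arms may differ in every other respect. Let $B(\nu,\rho)$ be the open ball of radius $\rho$ for the distance
\[
\|Q-Q'\|=\max_k\int e^{|R|}\,d|Q_k-Q'_k| .
\]
This ball is nonparametric. Rewards, consumption, interim observations and their dependence all vary within it.

A \emph{rate} is a continuous function $\gamma:\R^K\to[0,\infty)$ that is positive exactly on $\Theta$ and satisfies $\gamma(a\theta+b\mathbf 1)=a^2\gamma(\theta)$ for $a>0$ and $b\in\R$. The reciprocals of the usual complexity terms $H_1$ and $H_2$ are rates. A rate belongs to $\cR(\nu)$ if, for every $\eta>0$, there are a strategy $\cA$ and a radius $\rho>0$ such that
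\[
\cE(\cA,Q)\ge(1-\eta)\,\gamma(r(Q))\qquad\text{for all }Q\in B(\nu,\rho)\text{ with }r(Q)\in\Theta .
\]
It belongs to $\cR_G(d)$ if, for every $\eta>0$, some strategy $\cB$ for $\mathsf G(d)$ has $\cE(\cB,\theta)\ge(1-\eta)\gamma(\theta)$ for all $\theta\in\Theta$. Neither strategy knows the gaps. The strategy $\cA$ may depend on $\nu$, but Proposition~\ref{prop:pilot} shows that $\nu$ can be learned.

\section{Algorithm}\label{sec:alg}

Our algorithm, Priced Index Roulette (PIR), has three layers. The first decides when to abandon a pull, the second decides which arm to pull, and the third sets the prices. Throughout, $\eta\in(0,1/10)$ is an accuracy parameter.

\textbf{The index.} Fix an arm $k$ and prices $p\ge0$, and take expectations under $\nu_k$. Let $\F_t=\sigma(O_1,\dots,O_t)$, with $\F_0$ trivial, and put
\[
M_t=\E[R\mid\F_t],\qquad v_t=\E[(M_t-M_{t-1})^2\mid\F_{t-1}],\qquad c_t=\E[\ip p{D_t}\mid\F_{t-1}].
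\]
For $g\ge0$, define $U_{T+1}(g)=0$ and
\begin{equation}\label{eq:U}
U_t(g)=g v_t-c_t+\E[U_{t+1}(g)^+\mid\F_{t-1}].
\end{equation}
This is the profit from running stage $t$ and then stopping optimally, if each unit of resolved variance earns $g$. The index and its running maximum are
\[
G_t=\sup\{g\ge0:U_t(g)\le0\}\in[0,\infty],\qquad \bar G_t=\max_{s\le t}G_s .
\]
Both are known before stage $t$ is run. The \emph{effective consumption} of arm $k$ is
\begin{equation}\label{eq:f}
f_k(p)=\Big(\E\sum_{t=1}^T v_t\sqrt{\bar G_t}\Big)^2 .
\end{equation}
We assume throughout that $f_k(p)>0$ for all $k\in[K]$ and $p\in\cP$. This excludes arms whose mean can be learned for free.

\textbf{Roulette pulls.} Given large constants $A$ and $A'$, set
\[
\pi_t=\big(A\,[\bar G_t]_{1/A}^{A}\big)^{-1/2}\in[1/A,1],\qquad \hat M_t=[M_t]_{-A'}^{A'}\ \ (t<T),\qquad \hat M_T=R .
\]
We fix versions of $G_t$ and $M_t$ that are defined on all histories. A \emph{roulette pull} draws $V$ uniformly from $(0,1)$, runs the stages $t$ with $V\le\pi_t$, and returns the score
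\begin{equation}\label{eq:S}
S=\hat M_0+\sum_{t=1}^T\frac{\mathbf 1\{V\le\pi_t\}}{\pi_t}\,(\hat M_t-\hat M_{t-1}).
\end{equation}
A pull can thus be abandoned only when its index reaches a new maximum. Averaging over $V$ turns \eqref{eq:S} into $R$, so the score is unbiased under every instance.

Lemma~\ref{lem:design} chooses $A$ and $A'$. It also provides a variance bound $\sigma_{k,p}^2$ and a bound $\bar D_{k,p}$ on the mean consumption of a roulette pull.

\textbf{Blocks.} Given a strategy $\cB$ for $\mathsf G(f(p))$ and a priced budget $n$, the routine $\textsc{Emulate}(p,\cB,n)$ runs $\cB$ with budget $(1-5\eta)n$ on artificial rewards. Let
\[
b_k=\Big\lfloor\frac{\eta n}{K\ip p{\bar D_{k,p}}}\Big\rfloor,\qquad t_k=\lfloor b_k/\sigma_{k,p}^2\rfloor .
\]
When $\cB$ requests arm $k$ and no unused artificial reward of that arm is left, the routine opens a \emph{block} of $b_k$ roulette pulls. The block's value $Z$ is its mean score plus independent noise that is uniform on $[-1/b_k,1/b_k]$. The block supplies the $t_k$ rewards $Z+\xi_i-\bar\xi$, where $\xi_1,\dots,\xi_{t_k}$ are fresh standard normal variables with average $\bar\xi$.

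The routine returns the output of $\cB$. It stops with an arbitrary output if some $t_k$ is zero, or if less than $\|p\|_1$ of its priced budget remains before a stage.

\textbf{Prices.} Let $m=\lceil L/\eta\rceil$. For a probability vector $w\in\R^L$, define
\[
\bar w_\ell=\frac{1+\lfloor mw_\ell\rfloor}{m},\qquad p_\ell(w)=\frac{\bar w_\ell}{C_\ell\sum_j\bar w_j}.
\]
Then $\bar w_\ell\ge\max\{w_\ell,1/m\}$ and $\sum_j\bar w_j\le1+\eta$. The vectors $p(w)$ form a finite set $\cP_\eta\subset\cP$.

\begin{algorithm}[h]
\caption{Priced Index Roulette (PIR)}\label{alg:pir}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $nC$, base $\nu$, accuracy $\eta$, a strategy $\cB_p$ for $\mathsf G(f(p))$ for each $p\in\cP_\eta$.
\State \textbf{Initialize} $J=\max\{1,\lceil m\eta^{-2}\log L\rceil\}$ and $z=0\in\R^L$.
\For{each of $J$ phases}
\State Take the probability vector $w$ with $w_\ell\propto\exp(\eta Jz_\ell/m)$, and set $p=p(w)$.
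\State Run $\textsc{Emulate}(p,\cB_p,(1-4\eta)n/J)$ on fresh pulls, and record its output as a vote.
\State For each $\ell$, add to $z_\ell$ the fraction of $nC_\ell$ consumed in this phase.
\EndFor
\State Output an arm with the most votes.
\end{algorithmic}
\end{algorithm}

Although a phase observes only one priced constraint, PIR meets all $L$ constraints with certainty (Lemma~\ref{lem:price}).

\section{Performance Guarantees of PIR}\label{sec:upper}

We first explain formula \eqref{eq:f}. A \emph{schedule} is a bounded sequence $\pi_1\ge\dots\ge\pi_T\ge0$ in which $\pi_t$ is $\F_{t-1}$-measurable. It is \emph{positive} if it is bounded away from zero.

\begin{proposition}\label{prop:f}
For every $p\ge0$ and every schedule $\pi$,
\begin{equation}\label{eq:charge}
\E\sum_t\pi_t\bar G_tv_t\le\E\sum_t\pi_tc_t .
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
f_k(p)=\inf_{\pi\text{ positive}}\Big(\E\sum_t\pi_tc_t\Big)\Big(\E\sum_t\frac{v_t}{\pi_t}\Big),
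\end{equation}
and the roulette schedule approaches the infimum as $A\to\infty$. The function $f_k$ is finite, nondecreasing, concave and homogeneous of degree one. With $e_\ell$ denoting the unit vectors,
\begin{equation}\label{eq:L}
\sum_\ell p_\ell f_k(e_\ell)\le f_k(p)\le L\sum_\ell p_\ell f_k(e_\ell).
\end{equation}
\end{proposition}

For $\theta\in\Theta$, define
\begin{equation}\label{eq:H}
H^*(\theta,d)=\inf\Big\{\sum_kd_kN_k:\ N\in(0,\infty)^K,\ \frac1{N_*}+\frac1{N_k}\le\frac{\Delta_k^2}2\ \text{ for all }k\ne*\Big\}
\end{equation}
and
\[
\gamma^*(\theta)=\inf_{p\in\cP}\frac1{H^*(\theta,f(p))} .
\]
With $\Delta_*=\min_{k\ne*}\Delta_k$, the quantity $H^*$ lies between two and four times $\sum_kd_k/\Delta_k^2$. It is monotone and homogeneous in the gaps. Hence $\gamma^*$, extended by zero outside $\Theta$, is a rate. For two arms,
\[
\gamma^*(\theta)=\inf_{p\in\cP}\frac{(\theta_1-\theta_2)^2}{2\big(\sqrt{f_1(p)}+\sqrt{f_2(p)}\big)^2}.
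\]

\begin{theorem}\label{thm:upper}
Suppose that $\gamma\in\cR_G(f(p))$ for every $p\in\cP$. Then PIR attains $\gamma/2$, so $\gamma/2\in\cR(\nu)$. If $L=1$, it attains $\gamma$. In addition, $\gamma^*\in\cR(\nu)$ for $K=2$ and every $L$.
\end{theorem}

\begin{proof}[Sketch of proof]
Outside an event whose exponent does not shrink with the gaps, the density of a block value is at most $O(\sqrt n)$ times a Gaussian density. The number of blocks is bounded, so $\textsc{Emulate}$ inherits the exponent of $\cB_p$, however adaptive $\cB_p$ is. The price updates ensure feasibility, and the vote costs a factor of two. For two arms, a fixed mixture of roulette pulls replaces the vote. See Appendices~\ref{app:upper} and~\ref{app:cert}.
\end{proof}

As an application, let $H_2(\theta,d)=\max_{k\ge2}\Delta_{(k)}^{-2}\sum_{j\le k}d_{(j)}$ be the deterministic complexity term of \citet{LC26}. Here $d_{(j)}$ is the $j$th largest cost and $\Delta_{(k)}$ is the gap of the $k$th best arm. Successive halving attains the rate $1/(8\lceil\log_2K\rceil H_2)$ in $\mathsf G(d)$. Indeed, with $s$ survivors it can pull each of them $\lfloor n/(\lceil\log_2K\rceil\sum_{j\le s}d_{(j)})\rfloor$ times, and the best arm is dropped only if it loses to an arm of rank at least $\lceil s/2\rceil+1$. Therefore
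\[
\frac1{16\lceil\log_2K\rceil}\,\inf_{p\in\cP}\frac1{H_2(\,\cdot\,,f(p))}\ \in\ \cR(\nu).
\]
This has the form of the SH-RR guarantee, with \eqref{eq:f} as the effective consumption and with price vectors in place of single resources.

The factor of two disappears when answers must be certified. Allow the agent to abstain. Call a strategy \emph{$g$-sound} on a set of instances if, for each of them and every $n$, it names an arm of non-maximal mean with probability at most $e^{-gn}$. The budgets remain hard.

\begin{theorem}\label{thm:cert}
For all $K$, $L$ and $\eta$, there is $\rho>0$ with the following property. For every $g>0$, some strategy is $g$-sound on $B(\nu,\rho)$ and names the best arm with probability tending to one on every $Q\in B(\nu,\rho)$ with $g\le(1-\eta)\gamma^*(r(Q))$.
\end{theorem}

Finally, the base instance need not be known.

\begin{proposition}\label{prop:pilot}
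Let $\mathcal K$ be a compact set of base instances, and let $\gamma_\nu\in\cR(\nu)$ for each $\nu\in\mathcal K$. For every $\eta$, there are a single strategy $\cA$ and a neighborhood of $\mathcal K$ on which, whenever $r(Q)\in\Theta$,
\[
\cE(\cA,Q)\ge(1-\eta)\inf\{\gamma_\nu(r(Q)):\nu\in\mathcal K,\ \|Q-\nu\|\le\eta\}.
\]
\end{proposition}

\section{Lower Bounds on the Failure Probability}\label{sec:lower}

Proposition~\ref{prop:f} compares roulette pulls only with other schedules. We now compare them with all strategies.

\subsection{Lower Bound When the Agent Must Answer}

\begin{theorem}\label{thm:lower}
For every $p\in\cP$, we have $\cR(\nu)\subseteq\cR_G(f(p))$. If $K=2$, every rate in $\bigcap_p\cR_G(f(p))$ is at most $\gamma^*$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:main} and its two equality cases.

\begin{proof}[Sketch of proof]
We tilt the law of stage $t$ in the direction $\sqrt{\bar G_t}\,(M_t-M_{t-1})$, which hides more of the gap where information is expensive. A Gaussian agent can simulate the tilted stage by running a Brownian motion for an expected time of about $\bar G_tv_t$. By \eqref{eq:charge}, no stopping rule uses more expected Brownian time than priced consumption. A product of Snell envelopes turns this into an exponential bound for any interleaving of pulls. Hence a Gaussian agent with almost the same budget can imitate any strategy. See Appendices~\ref{app:sim} and~\ref{app:lower}.
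\end{proof}

\subsection{Lower Bound for Certified Answers}

\begin{theorem}\label{thm:certlower}
Fix $\theta\in\Theta$ and $\eta,\rho>0$. There are instances $Q^\epsilon\to\nu$ with $r(Q^\epsilon)=r(\nu)+\epsilon\theta+O(\epsilon^2)$ such that the following holds for all small $\epsilon>0$. If a strategy is $g$-sound on $B(\nu,\rho)$ and names the best arm of $Q^\epsilon$ with probability tending to one, then $g\le(1+\eta)\gamma^*(r(Q^\epsilon))$.
\end{theorem}

Thus Theorem~\ref{thm:cert} is sharp for every pattern of gaps. The hard instances in both lower bounds have densities close to one with respect to $\nu$. In particular, their rewards lie in $[0,1]$ if those of $\nu$ do.

\section{Examples}\label{sec:ex}

\textbf{Indivisible pulls.} If $T=1$, then $G_1=c_1/v_1$ and $f_k(p)=\Var(R)\ip p{\E D_1}$. At small gaps, only the mean consumption enters. The additional term for random consumption in \citet{LC26} belongs to another regime: their Bernoulli lower bound sends the mean consumption to zero at fixed gaps.

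\textbf{One interim observation.} Let $T=2$. Then $G_1$ is the largest root of $gv_1+\E(gv_2-c_2)^+=c_1$, and
\[
\sqrt{f_k(p)}=v_1\sqrt{G_1}+\E\max\big\{v_2\sqrt{G_1},\sqrt{c_2v_2}\big\}.
\]
If $c_2$ and $v_2$ are constant and $c_1/v_1\le c_2/v_2$, this is the familiar two-level value $\sqrt{c_1v_1}+\sqrt{c_2v_2}$. Suppose there is one resource, and that for every arm the first stage has $1\%$ of the cost and resolves $99\%$ of the variance. The attainable rates are then exactly $1/0.0396\approx25$ times those for indivisible pulls.

\textbf{No resource is the bottleneck.} Let $C=\mathbf 1$. For every arm, a free first stage reveals a uniform label $\ell\in[L]$. The second stage consumes one unit of resource $\ell$ and returns an $\mathcal N(0,1)$ reward that is independent of the label under $\nu$. Then $v_1=0$, $v_2=1$ and $\bar G_2=p_\ell$, so
\[
f_k(p)=\Big(\frac1L\sum_\ell\sqrt{p_\ell}\Big)^2 .
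\]
If only one resource is constrained, then $f_k=1/L^2$, and the set of attainable rates is $L^2\,\cR_G(\mathbf 1)$. If all are constrained, uniform prices give $f_k=1/L$, and $\cR(\nu)\subseteq L\,\cR_G(\mathbf 1)$. Each resource can be spared, but only by spending the others. This example attains the upper bound in \eqref{eq:L}.

\section{Conclusion}

At small gaps, the stages, interim observations and random consumption of an arm are summarized by the concave function \eqref{eq:f}, and resources combine through their worst price. Two questions remain open. We do not know whether the factor of two in \eqref{eq:main} can be removed when $K\ge3$ and $L\ge2$. We also do not have an explicit formula at large gaps, although the reduction to priced problems in Lemma~\ref{lem:price} holds there too.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et al.(2015)]{Ab15} J. Abernethy, Y. Chen, C.-J. Ho, B. Waggoner. Low-cost learning via active data procurement. arXiv:1502.05774, 2015.
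\bibitem[Adusumilli(2025)]{Ad25} K. Adusumilli. Risk and optimal policies in bandit experiments. \emph{Econometrica}, 2025.
\bibitem[Audibert et al.(2010)]{ABM10} J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. \emph{COLT}, 2010.
\bibitem[Badanidiyuru et al.(2018)]{BKS18} A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. \emph{J. ACM}, 2018.
\bibitem[Bank and El Karoui(2004)]{BE04} P. Bank, N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.}, 2004.
\bibitem[Bengs and H\"ullermeier(2020)]{BH20} V. Bengs, E. H\"ullermeier. Multi-armed bandits with censored consumption of resources. arXiv:2011.00813, 2020.
\bibitem[Carpentier and Locatelli(2016)]{CL16} A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. \emph{COLT}, 2016.
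\bibitem[Chen et al.(2018)]{Ch18} Y. Chen, N. Immorlica, B. Lucier, V. Syrgkanis, J. Ziani. Optimal data acquisition for statistical estimation. arXiv:1711.01295, 2018.
\bibitem[Durrett(2019)]{Du19} R. Durrett. \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.
\bibitem[Garivier and Kaufmann(2016)]{GK16} A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem[Gittins(1979)]{Gi79} J. Gittins. Bandit processes and dynamic allocation indices. \emph{J. R. Stat. Soc. B}, 1979.
\bibitem[Glasserman and Staum(2001)]{GS01} P. Glasserman, J. Staum. Stopping simulated paths early. \emph{Winter Simulation Conference}, 2001.
\bibitem[Glasserman and Staum(2003)]{GS03} P. Glasserman, J. Staum. Resource allocation among simulation time steps. \emph{Oper. Res.}, 2003.
\bibitem[Glynn and Juneja(2004)]{GJ04} P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
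\bibitem[Glynn and Whitt(1992)]{GW92} P. Glynn, W. Whitt. The asymptotic efficiency of simulation estimators. \emph{Oper. Res.}, 1992.
\bibitem[Goldberger(2026)]{Go26} M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
\bibitem[Jamieson and Talwalkar(2016)]{JT16} K. Jamieson, A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. \emph{AISTATS}, 2016.
\bibitem[Kanarios et al.(2024)]{KZY24} K. Kanarios, Q. Zhang, L. Ying. Cost aware best arm identification. arXiv:2402.16710, 2024.
\bibitem[Karnin et al.(2013)]{KKS13} Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. \emph{ICML}, 2013.
\bibitem[Kato et al.(2022)]{Ka22} M. Kato, K. Ariu, M. Imaizumi, M. Nomura, C. Qin. Optimal best arm identification in two-armed bandits with a fixed budget under a small gap. Preprint, 2022.
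\bibitem[Kaufmann et al.(2016)]{KCG16} E. Kaufmann, O. Capp\'e, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
\bibitem[Komiyama et al.(2022)]{KTH22} J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
\bibitem[Li and Cheung(2024)]{LC24} Z. Li, W. C. Cheung. Best arm identification with resource constraints. \emph{AISTATS}, 2024.
\bibitem[Li and Cheung(2026)]{LC26} Z. Li, W. C. Cheung. Learning with a budget: Identifying the best arm with resource constraints. arXiv:2602.24146, 2026.
\bibitem[Poiani et al.(2024)]{Po24} R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli, M. Restelli. Optimal multi-fidelity best-arm identification. arXiv:2406.03033, 2024.
\bibitem[Prangle(2016)]{Pr16} D. Prangle. Lazy ABC. \emph{Stat. Comput.}, 2016.
\bibitem[Rhee and Glynn(2015)]{RG15} C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 2015.
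\bibitem[Robins et al.(1994)]{RRZ94} J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 1994.
\bibitem[Weber(1992)]{We92} R. Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.}, 1992.
\bibitem[Yatracos(1985)]{Ya85} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

We use three standard facts about the Gaussian problem.

\textbf{Splitting.} If $Z\sim\mathcal N(\theta,1/t)$ and $\xi_1,\dots,\xi_t$ are independent standard normal variables, then the variables $Z+\xi_i-\bar\xi$ are i.i.d.\ $\mathcal N(\theta,1)$. Similarly, inserting independent Brownian bridges turns i.i.d.\ $\mathcal N(\theta,1)$ rewards into a Brownian motion with drift $\theta$. Reading that motion up to time $s$ uses $\lceil s\rceil$ rewards.

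\textbf{Change of measure.} Let $N_k$ be the expected number of pulls of arm $k$ under $\theta$, and let $F$ be an event determined by the run. Lemma~1 of \citet{KCG16} gives
\begin{equation}\label{eq:kl}
\sum_kN_k\frac{(\theta_k-\theta_k')^2}2\ \ge\ {\Pr}_\theta(F)\log\frac1{\Pr_{\theta'}(F)}-\log2 .
\end{equation}

\textbf{Nearby instances.} A strategy for $\mathsf G(d)$ uses at most $n/d_k$ rewards of arm $k$. H\"older's inequality for the likelihood ratio of these rewards gives, for $q>1$,
\begin{equation}\label{eq:holder}
{\Pr}_\theta(F)\le{\Pr}_{\theta'}(F)^{1-1/q}\exp\Big(\frac{(q-1)n}2\sum_k\frac{(\theta_k-\theta_k')^2}{d_k}\Big).
\end{equation}

We also use Skorokhod's decomposition. A mean-zero law $P$ is a mixture of the point mass at $0$ and of mean-zero laws on pairs $\{a,b\}$ with $a<0<b$. The mixing measure on pairs is $(b-a)P(da)P(db)/\int x^+P(dx)$, and the integral of $|a|b$ against it is the variance of $P$.

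\begin{lemma}\label{lem:exit}
Fix $h,\delta>0$, and let $-h\le a<0<b\le h$. Let $\zeta$ be the exit time from $(a,b)$ of a Brownian motion $W$ with drift $u$, started at $0$. The following hold uniformly in $a$ and $b$.
\begin{enumerate}
\item[(i)] As $u\to0$, the probability of exit at $x\in\{a,b\}$ is $1+ux+O(u^2)$ times its value at $u=0$.
\item[(ii)] If $|u|$ and $\lambda>0$ are small enough, then $\E e^{\lambda\zeta}\le1+(1+\delta)\lambda|a|b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(y)=(1-e^{-2y})/(2y)=1-y+O(y^2)$. The probability of exit at $b$ is
\[
\frac{|a|}{b-a}\cdot\frac{\chi(u|a|)}{\chi(u(b-a))}.
\]
This gives (i) at $b$, and reflection gives it at $a$.

For (ii), let $\phi(x)=1+(1+\delta)\lambda(x-a)(b-x)$. If $(1+\delta)(2h|u|+\lambda h^2)\le\delta$, then $\frac12\phi''+u\phi'+\lambda\phi\le0$ on $[a,b]$. Hence $e^{\lambda t}\phi(W_t)$ is a positive supermartingale up to time $\zeta$, and $\E e^{\lambda\zeta}\le\phi(0)$.
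\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:f}}

We use regular conditional laws, so that \eqref{eq:U} holds for all $g$ simultaneously. Almost surely, $U_t$ is finite, continuous and nondecreasing, and $U_t(0)=-c_t\le0$. Thus $U_t(G_t)=0$ when $G_t<\infty$. Also,
\[
U_t(g)\ge\E\Big[\sum_{s\ge t}(gv_s-c_s)\,\Big|\,\F_{t-1}\Big].
\]
So $G_t=\infty$ forces $v_s=0$ for all $s\ge t$. In particular, $v_t=0$ on $\{\bar G_t=\infty\}$.

Put $\bar G_0=0$. Let $\Phi_t=U_{t+1}(\bar G_t)^+$ if $\bar G_t<\infty$, and $\Phi_t=0$ otherwise. Then $\Phi_0=\Phi_T=0$. On $\{\bar G_t<\infty\}$ we have $U_t(\bar G_t)=U_t(\bar G_{t-1})^+=\Phi_{t-1}$. Substituting $g=\bar G_t$ in \eqref{eq:U} gives, on this event,
\[
c_t-\bar G_tv_t=\E[\Phi_t\mid\F_{t-1}]-\Phi_{t-1}.
\]
By induction on $t$, this shows that $\Phi_t$ and $\bar G_tv_t$ are integrable. Multiply by $\pi_t'=\pi_t\mathbf 1\{\bar G_t<\infty\}$ and sum by parts:
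\begin{equation}\label{eq:parts}
\E\sum_{t=1}^T\pi_t'(c_t-\bar G_tv_t)=\E\sum_{t=1}^{T-1}(\pi'_t-\pi'_{t+1})\Phi_t\ \ge0 .
\end{equation}
This proves \eqref{eq:charge}. By the Cauchy--Schwarz inequality, every positive schedule satisfies
\[
f_k(p)\le\Big(\E\sum_t\pi_t\bar G_tv_t\Big)\Big(\E\sum_t\frac{v_t}{\pi_t}\Big)\le\Big(\E\sum_t\pi_tc_t\Big)\Big(\E\sum_t\frac{v_t}{\pi_t}\Big).
\]

For the reverse inequality, take $\pi_t=([\bar G_t]_{1/A}^A)^{-1/2}$. This is a multiple of the roulette schedule, and scaling does not change the product. If $\pi'_{t+1}\ne\pi'_t$, then $G_{t+1}>\bar G_t$, and so $\Phi_t=0$. Hence both sides of \eqref{eq:parts} vanish. Since $\pi_t\bar G_t\le\sqrt{\bar G_t}+A^{-1/2}\bar G_t$ and $\E\sum_t\bar G_tv_t\le\E\sum_tc_t$, we obtain
\[
\E\sum_t\pi_tc_t\le\sqrt{f_k(p)}+2A^{-1/2}\,\E\sum_tc_t,\qquad
\E\sum_t\frac{v_t}{\pi_t}\le\sqrt{f_k(p)}+A^{-1/2}\Var(R).
\]
Letting $A\to\infty$ proves \eqref{eq:var}.

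By \eqref{eq:var}, $f_k$ is an infimum of linear functions of $p$ with nonnegative coefficients. This gives its stated properties and the first inequality in \eqref{eq:L}. Optimizing the scale of $\pi$ gives
\[
2\sqrt{f_k(p)}=\inf_{\pi\text{ positive}}\E\sum_t(\pi_tc_t+v_t/\pi_t).
\]
Using the pointwise minimum of two schedules shows that $\sqrt{f_k}$ is subadditive. Hence $\sqrt{f_k(p)}\le\sum_\ell\sqrt{p_\ell f_k(e_\ell)}$, and the Cauchy--Schwarz inequality completes \eqref{eq:L}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}: Analysis of PIR}\label{app:upper}

\begin{lemma}\label{lem:design}
Fix $k$, $p\in\cP$ and $\eta$. There are $A$, $A'$, a vector $\bar D_{k,p}\in(0,\infty)^L$ and numbers $\sigma_{k,p}^2,\lambda_0,\rho>0$ such that
\[
\sigma_{k,p}^2\ip p{\bar D_{k,p}}\le(1+\eta)f_k(p),
\]
and the following holds for every $Q\in B(\nu,\rho)$. A roulette pull has mean consumption at most $\bar D_{k,p}$, and
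\[
\E_Q\,e^{\lambda(S-r_k(Q))}\le e^{\lambda^2\sigma_{k,p}^2/2}\qquad\text{for }|\lambda|\le\lambda_0 .
\]
\end{lemma}

\begin{proof}
Under $\nu$, the mean priced consumption is $\E\sum_t\pi_tc_t$. If $A'=\infty$, the summands in \eqref{eq:S} are martingale differences given $V$, so $\Var_\nu(S)=\E\sum_tv_t/\pi_t$. The score converges in $L^2(\nu_k)$ as $A'\to\infty$.

By Proposition~\ref{prop:f}, we can therefore choose $A$ and then $A'$ so that the product of variance and mean priced consumption is less than $(1+\eta)f_k(p)$. Take $\sigma_{k,p}^2$ and $\bar D_{k,p}$ slightly larger than the variance and the mean consumption under $\nu$.

Consumption is bounded, and $|S|\le a(1+|R|)$ for a constant $a$. So the mean consumption and $\Var_Q(S)$ are continuous in $Q$, and $\E_Qe^{|S|/a}$ is bounded near $\nu$. Uniformly near $\nu$, Taylor's formula gives
\[
\E_Qe^{\lambda(S-r_k(Q))}\le1+\tfrac12\lambda^2\Var_Q(S)+O(|\lambda|^3).
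\]
The claim follows for small $\rho$ and $\lambda_0$.
\end{proof}

Since $\cP_\eta$ is finite, we use the same $\lambda_0$ and $\rho$ for all $k\in[K]$ and $p\in\cP_\eta$.

\begin{lemma}\label{lem:emulate}
There is $\kappa>0$ such that, for all $p\in\cP_\eta$, all $\cB$, and all $Q\in B(\nu,\rho)$ with $r(Q)\in\Theta$, the routine $\textsc{Emulate}(p,\cB,\cdot)$ is a strategy for the priced problem with exponent at least
\[
\min\{\kappa,\ (1-5\eta)\,\cE(\cB,r(Q))\}.
\]
\end{lemma}

\begin{proof}
A stage costs at most $\|p\|_1$, so the stopping rule ensures feasibility. Write $r=r(Q)$ and $\sigma_k=\sigma_{k,p}$, and let $n$ be large.

\textbf{Step 1: the budget suffices.} By Lemma~\ref{lem:design}, $f_k(p)t_k\ge\eta n/(K(1+2\eta))$. At most one block per arm is partly used. The number of blocks opened is thus at most
\[
K+(1-5\eta)(1+2\eta)K/\eta\le(1-2\eta)K/\eta .
\]
Draw $\lceil K/\eta\rceil$ blocks for each arm in advance. Call a block of arm $k$ \emph{regular} if its priced consumption is at most $(1+\eta)\eta n/K$ and $|Z-r_k|\le\lambda_0\sigma_k^2$. By Hoeffding's inequality and Lemma~\ref{lem:design}, all blocks are regular except with probability $O(e^{-\kappa n})$, where $\kappa>0$ does not depend on $Q$. In that case the routine spends at most $(1+\eta)(1-2\eta)n\le(1-\eta)n$, so it does not stop early.

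\textbf{Step 2: comparison of densities.} Let $\bar S$ be the mean score of a block, and let $|x|\le\lambda_0\sigma_k^2$. By the Chernoff bound, the density of $Z$ at $r_k+x$ is
\[
\frac{b_k}2\Pr\Big(|\bar S-r_k-x|\le\frac1{b_k}\Big)
\le\frac{b_k}2\exp\Big(-\frac{b_k\big((|x|-1/b_k)^+\big)^2}{2\sigma_k^2}\Big)
\le\frac{b_k}2\,e^{\lambda_0}e^{-t_kx^2/2}.
\]
This is $O(\sqrt n)$ times the $\mathcal N(r_k,1/t_k)$ density at the same point.

The output of $\cB$ is a function of the $K\lceil K/\eta\rceil$ independent block values and of independent randomness. If the block values had these Gaussian laws, splitting would give $\cB$ exactly the rewards of the Gaussian instance $r$. The routine therefore fails with probability at most
\[
O(e^{-\kappa n})+O\big(n^{K\lceil K/\eta\rceil/2}\big)\,{\Pr}_r\big(\cB\text{ fails with budget }(1-5\eta)n\big).\qedhere
\]
\end{proof}

The next lemma needs no assumption on the gaps.

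\begin{lemma}\label{lem:price}
In Algorithm~\ref{alg:pir}, replace $\textsc{Emulate}$ by arbitrary strategies $\cA_p$ for the priced problems. The resulting strategy $\cA$ meets all $L$ constraints. For every $Q$ with $r(Q)\in\Theta$,
\[
\cE(\cA,Q)\ge(1-4\eta)\frac{\lceil J/2\rceil}J\min_{p\in\cP_\eta}\cE(\cA_p,Q).
\]
\end{lemma}

\begin{proof}
Let $x$ be the increment of $z$ in one phase. The priced constraint gives
\[
\ip wx\le\ip{\bar w}x\le(1+\eta)(1-4\eta)/J\le1/J .
\]
Hence $x_\ell\le m/J$. With $\alpha=\eta J/m$, we get $\alpha x_\ell\le\eta$, and so $e^{\alpha x_\ell}\le1+(1+\eta)\alpha x_\ell$. The phase therefore multiplies $\sum_\ell e^{\alpha z_\ell}$ by at most $\exp((1+\eta)\alpha\ip wx)$. After $J$ phases,
\[
\max_\ell z_\ell\le\frac{\log L}\alpha+(1+\eta)^2(1-4\eta)\le\eta+(1-2\eta)<1 .
\]

Let $\delta_n$ be the largest failure probability on $Q$ of the strategies $\cA_p$, $p\in\cP_\eta$, with budget $(1-4\eta)n/J$. Given the past, each vote is wrong with probability at most $\delta_n$. A wrong output requires at least $\lceil J/2\rceil$ wrong votes, which has probability at most $2^J\delta_n^{\lceil J/2\rceil}$.
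\end{proof}

Now let $\gamma$ be as in Theorem~\ref{thm:upper}. For each $p\in\cP_\eta$, choose $\cB_p$ with exponent at least $(1-\eta)\gamma$. Since $\gamma$ is continuous and $\gamma(r(\nu))=0$, we can shrink $\rho$ so that $\gamma(r(Q))\le\kappa$ on $B(\nu,\rho)$. By Lemmas~\ref{lem:emulate} and~\ref{lem:price}, the exponent of PIR on this ball is at least
\[
(1-4\eta)(1-5\eta)(1-\eta)\frac{\lceil J/2\rceil}J\,\gamma(r(Q)).
\]
The ratio $\lceil J/2\rceil/J$ is at least $1/2$, and it equals $1$ when $L=1$. This proves the first two assertions. The assertion for $K=2$ is proved next.

\subsection{Proof of Theorem~\ref{thm:cert} and of the Two-Arm Case of Theorem~\ref{thm:upper}}\label{app:cert}

\textbf{Step 1: one allocation for all resources.} For numbers $x_{k,p}\ge0$ indexed by $[K]\times\cP_\eta$, put $N_k(x)=\sum_px_{k,p}/\sigma_{k,p}^2$. We claim that every $\theta\in\Theta$ admits an allocation $x$ with
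\begin{equation}\label{eq:alloc}
\sum_{k,p}x_{k,p}\bar D_{k,p}\le C,\qquad
\frac1{N_*(x)}+\frac1{N_k(x)}\le\frac{(1+\eta)^3\Delta_k^2}{2\gamma^*(\theta)}\quad(k\ne*).
\end{equation}
Let $\mathcal Y$ be the set of $y\in\R^L$ that dominate $\sum_{k,p}x_{k,p}\bar D_{k,p}$ for some $x$ with $N(x)$ feasible in \eqref{eq:H}. This set is nonempty, convex and upward closed.

Suppose that it does not contain $(1+\eta)^3C/\gamma^*(\theta)$. Separation gives $q\ge0$ with $\ip qC=1$ and $\ip qy\ge(1+\eta)^3/\gamma^*(\theta)$ on $\mathcal Y$. Take $w_\ell=q_\ell C_\ell$ and $p=p(w)$, so that $q\le(1+\eta)p$. Allocations that use only this $p$ show that
\[
\inf_{y\in\mathcal Y}\ip qy\le(1+\eta)^2H^*(\theta,f(p))\le(1+\eta)^2/\gamma^*(\theta),
\]
a contradiction. Rescaling the resulting allocation gives \eqref{eq:alloc}.

\textbf{Step 2: running an allocation.} For each pair $(k,p)$, make $\lceil(1-2\eta)nx_{k,p}\rceil$ roulette pulls of arm $k$ at price $p$. Give up if less than one unit of some resource remains before a stage. There are $O(n)$ pulls, each with bounded consumption. By Hoeffding's inequality, the probability of giving up is $O(e^{-\kappa n})$ for some $\kappa>0$, uniformly in $x$ and in $Q\in B(\nu,\rho)$. This remains true if $O(\sqrt n)$ units were spent beforehand.

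For the analysis, draw all the scores in advance. Let $\hat r_k$ be the average score of arm $k$ with weights $\sigma_{k,p}^{-2}$, and let $N_k'\ge(1-2\eta)nN_k(x)$ be the total weight. Put $y_0=\lambda_0\min_{k,p}\sigma_{k,p}^2$. For $i\ne k$ and $0\le y\le y_0$,
\begin{equation}\label{eq:dev}
{\Pr}_Q\big(\hat r_i-\hat r_k-r_i(Q)+r_k(Q)\ge y\big)\le\exp\Big(-\frac{y^2}{2(1/N_i'+1/N_k')}\Big).
\end{equation}
This is the Chernoff bound with parameter $y/(1/N_i'+1/N_k')$. Each score then has a coefficient of absolute value at most $\lambda_0$, so Lemma~\ref{lem:design} applies. Shrink $\rho$ so that all gaps on $B(\nu,\rho)$ are less than $y_0$.

\textbf{Step 3: two arms.} If $K=2$, condition \eqref{eq:alloc} does not depend on $\theta$. Run that allocation and output the arm with the larger estimate. By \eqref{eq:dev}, the exponent is at least
\[
\min\{\kappa,\ (1-2\eta)(1+\eta)^{-3}\gamma^*(r(Q))\}.
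\]
For small $\rho$, the second term is the smaller one. Hence $\gamma^*\in\cR(\nu)$, which completes the proof of Theorem~\ref{thm:upper}.

\textbf{Step 4: certified answers.} Make $\lceil\sqrt n\rceil$ complete pulls of each arm, with the same rule for giving up. Let $\hat\theta$ be the vector of sample means, rounded to multiples of $1/n$. Abstain if $\hat\theta\notin\Theta$. Otherwise let $i$ be its best arm, run the allocation for $\hat\theta$ on fresh pulls, and set
\[
y_k=\sqrt{2gn(1/N_i'+1/N_k')} .
\]
Name $i$ if the run was completed and $y_k\le\min\{y_0,\hat r_i-\hat r_k\}$ for all $k\ne i$. Otherwise abstain.

Condition on $\hat\theta$. If some arm $k$ has a larger mean than $i$, then \eqref{eq:dev} bounds the probability of naming $i$ by $e^{-gn}$. So the strategy is $g$-sound.

Suppose that $g\le(1-6\eta)\gamma^*(r(Q))$. We have $\hat\theta\to r(Q)$ in probability. By \eqref{eq:alloc} and the continuity of $\gamma^*$, with probability tending to one $i$ is the best arm and
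\[
y_k^2\le\frac{(1-6\eta)(1+\eta)^3}{1-2\eta}\,\Delta_k^2+o(1),
\]
where $\Delta_k$ is the true gap. The fraction is less than one, and $\hat r_i-\hat r_k\to\Delta_k$ in probability by \eqref{eq:dev}. Hence $i$ is named with probability tending to one. Replacing $\eta$ by $\eta/6$ proves Theorem~\ref{thm:cert}. \qed

\subsection{Proof of Proposition~\ref{prop:pilot}}

For each $\nu\in\mathcal K$, choose a strategy that attains $(1-\eta/2)\gamma_\nu$ on a ball of radius $\rho_\nu\le\eta$. Cover $\mathcal K$ by finitely many balls $B(\nu^i,\rho_{\nu^i}/2)$. Put $\rho=\min_i\rho_{\nu^i}/20$, and take a finite $\rho$-net in $\mathcal K$.

We select a net point by the minimum distance method of \citet{Ya85}. For each pair $\alpha,\beta$ of net points, choose an arm $k$ and a bounded function $\phi$ of its trajectory such that $|\phi|\le e^{|R|}$ and
\[
\int\phi\,d(\alpha_k-\beta_k)\ge\|\alpha-\beta\|-\rho .
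\]
Make $\lfloor\eta n\min_\ell C_\ell/(2KT)\rfloor$ complete pulls of each arm, which uses at most a fraction $\eta/2$ of each budget. Except with probability $O(e^{-\kappa n})$, for some $\kappa>0$, these pulls estimate the means of all the chosen functions within $\rho$.

If $Q$ is within $\rho$ of $\mathcal K$, some net point $\beta$ is within $2\rho$ of $Q$, and so it matches all the estimates within $3\rho$. Select any net point $\alpha$ that matches them within $3\rho$. Then $\|\alpha-\beta\|\le7\rho$ and $\|\alpha-Q\|\le9\rho$. Choose $i$ with $\alpha\in B(\nu^i,\rho_{\nu^i}/2)$, so that $Q\in B(\nu^i,\rho_{\nu^i})$. Run the strategy of $\nu^i$ on fresh pulls at scale $(1-\eta/2)n$.

Finally, restrict $Q$ to a neighborhood of $\mathcal K$ on which $\gamma_{\nu^i}(r(Q))\le\kappa$ for all $i$. The claim follows from $(1-\eta/2)^2\ge1-\eta$. \qed

\subsection{Simulating an Arbitrary Strategy with Gaussian Rewards}\label{app:sim}

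\begin{lemma}\label{lem:sim}
Fix $p\in\cP$ and $\eta>0$. There are $\mu_0,\kappa>0$ and instances $Q^\mu$, indexed by $\mu\in\R^K$ with $\|\mu\|_\infty\le\mu_0$, such that
\[
\|Q^\mu-\nu\|=O(\|\mu\|_\infty),\qquad r(Q^\mu)=r(\nu)+\mu+O(\|\mu\|_\infty^2),
\]
and the following holds. For every strategy $\cA$ for the priced problem at $p$, there is a strategy $\cB$ for $\mathsf G(f(p))$ whose output on $\mu$ with budget $(1+\eta)n$ is within total variation distance $e^{-\kappa n}$ of the output of $\cA$ on $Q^\mu$ with budget $n$. This holds for all large $n$, uniformly in $\mu$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $(1+\delta)^7<1+\eta$.

\textbf{Step 1: the direction of the tilt.} Fix arm $k$ and work under $\nu_k$. For $\Lambda>0$, put
\[
I_t=[M_t-M_{t-1}]_{-\Lambda}^{\Lambda},\qquad s_t=\sqrt{\min\{\bar G_t,\Lambda\}}\,\big(I_t-\E[I_t\mid\F_{t-1}]\big).
\]
The $s_t$ are martingale differences bounded by $h=2\Lambda^{3/2}$, and
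\begin{equation}\label{eq:svar}
\E[s_t^2\mid\F_{t-1}]\le\min\{\bar G_tv_t,\,h^2\}.
\end{equation}
By monotone convergence, as $\Lambda\to\infty$,
\[
\beta_k:=\E\Big[R\sum_ts_t\Big]=\E\sum_t\sqrt{\min\{\bar G_t,\Lambda\}}\;I_t\,(M_t-M_{t-1})\ \longrightarrow\ \sqrt{f_k(p)} .
\]
Fix $\Lambda$ so that $f_k(p)\le(1+\delta)\beta_k^2$ for every $k$.

\textbf{Step 2: simulating a stage.} From its rewards on arm $k$, the Gaussian agent builds a Brownian motion $\tilde W_k$ with drift $\mu_k$. Then $W_k(s)=\beta_k\tilde W_k(s/\beta_k^2)$ is a Brownian motion with drift $u=\mu_k/\beta_k$. Reading $W_k$ up to time $s$ costs
\begin{equation}\label{eq:read}
f_k(p)\lceil s/\beta_k^2\rceil\le(1+\delta)s+f_k(p).
\end{equation}

The Gaussian agent runs $\cA$. When $\cA$ requests stage $t$ of a pull of arm $k$, it proceeds as follows.
\begin{enumerate}
\item It takes the $\nu_k$-law of $s_t$ given the earlier outcomes of that pull, and draws a pair $(a,b)$ from its Skorokhod decomposition.
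\item It continues $W_k$ until the increment exits $(a,b)$. Let $\zeta_t$ be the elapsed time and $x$ the exit value. If the point mass at $0$ was drawn, then $\zeta_t=x=0$.
\item It draws $O_t$ from its $\nu_k$-law given the earlier outcomes and $s_t=x$, and passes it to $\cA$.
\end{enumerate}
This procedure does not use $\mu$. For $u=0$, it produces the conditional law of $O_t$ under $\nu_k$. For small $u$, Lemma~\ref{lem:exit}(i) shows that it produces a law with density $1+us_t+O(u^2)$ relative to that one, uniformly over histories.

By the strong Markov property, $\cA$ therefore faces an instance $Q^\mu$ with independent pulls and
\[
\frac{dQ_k^\mu}{d\nu_k}=1+\frac{\mu_k}{\beta_k}\sum_ts_t+O(\mu_k^2),
\]
uniformly over trajectories. This gives the two stated expansions. Choose $\mu_0$ so small that the density lies between $(1+\delta)^{-1}$ and $1+\delta$.

\textbf{Step 3: one pull.} Put $\lambda'=(1+\delta)^5\lambda$. Take $\lambda>0$ and $\mu_0$ so small that Lemma~\ref{lem:exit}(ii) applies, that $(1+2\lambda h^2)^T\le1+\delta$, and that
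\[
1-e^{-\lambda'y}\ge\frac{\lambda'y}{1+\delta}\qquad\text{for }0\le y\le T\|p\|_1 .
\]
Consider one simulated pull, with filtration $\mathcal H_t=\sigma(O_s,\zeta_s:s\le t)$ and expectation $\E_\mu$. Put $X_t=\sum_{s\le t}\zeta_s$ and $Y_t=\sum_{s\le t}\ip p{D_s}$. We claim that
\begin{equation}\label{eq:onepull}
\E_\mu\,e^{\lambda X_\tau-\lambda'Y_\tau}\le1\qquad\text{for every $\mathcal H$-stopping time }\tau\in\{0,\dots,T\}.
\end{equation}

Let $\pi_t=\Pr_\mu(\tau\ge t\mid\F_{t-1})$. Given $\F_{t-1}$, the later outcomes are independent of $\mathcal H_{t-1}$. So also $\pi_t=\Pr_\mu(\tau\ge t\mid\F_T)$. Since $Q_k^\mu$ and $\nu_k$ have the same null sets, $\pi$ is a schedule.

Lemma~\ref{lem:exit}(ii) and \eqref{eq:svar} give
\[
\E_\mu[e^{\lambda\zeta_t}-1\mid\mathcal H_{t-1}]\le(1+\delta)\lambda\min\{\bar G_tv_t,h^2\}.
\]
In particular, $\E_\mu[e^{\lambda(X_T-X_t)}\mid\mathcal H_t]\le1+\delta$. Telescoping gives
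\[
e^{\lambda X_\tau}-1\le\sum_t\mathbf 1\{\tau\ge t\}\,(e^{\lambda\zeta_t}-1)\,e^{\lambda(X_T-X_t)} .
\]
We take expectations, change measure to $\nu_k$, apply \eqref{eq:charge}, and change back:
\begin{align*}
\E_\mu[e^{\lambda X_\tau}-1]
&\le(1+\delta)^2\lambda\,\E_\mu\sum_t\pi_t\bar G_tv_t
\le(1+\delta)^3\lambda\,\E_{\nu}\sum_t\pi_t\ip p{D_t}\\
&\le(1+\delta)^4\lambda\,\E_\mu Y_\tau
\le\E_\mu[1-e^{-\lambda'Y_\tau}].
\end{align*}
Since $e^{\lambda X_\tau-\lambda'Y_\tau}\le(e^{\lambda X_\tau}-1)+e^{-\lambda'Y_\tau}$, this proves \eqref{eq:onepull}.

\textbf{Step 4: interleaved pulls.} By \eqref{eq:onepull}, the Snell envelope of $e^{\lambda X_t-\lambda'Y_t}$ starts at $1$. It is a positive supermartingale that dominates this process. Multiply the envelopes of all pulls opened so far, each at its current stage. A step of $\cA$ changes one factor, and the conditional law of that step depends only on the history of that pull. The product is therefore a supermartingale with initial value $1$.

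Let $X$ be the total Brownian time used and $Y\le n$ the total priced consumption. The product dominates $e^{\lambda X-\lambda'Y}$. The maximal inequality gives
\[
{\Pr}_\mu\big(X>(1+\delta)^6n\big)\le e^{-\delta\lambda'n}.
\]
Outside this event, \eqref{eq:read} bounds the Gaussian cost by $(1+\delta)^7n+\sum_kf_k(p)$, which is at most $(1+\eta)n$ for large $n$. Let $\cB$ perform the simulation and copy the output of $\cA$, stopping with an arbitrary output if its own budget would be exceeded. The lemma follows with $\kappa=\delta\lambda'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\gamma\in\cR(\nu)$ and $p\in\cP$. Fix $\eta$, and take a strategy $\cA$ that attains $(1-\eta)\gamma$ near $\nu$. Let $\cB$ be given by Lemma~\ref{lem:sim}, and put $\gamma'=\frac{1-\eta}{1+\eta}\gamma$.

\textbf{Step 1: rescaling.} Fix $\theta\in\Theta$. For large integers $j$, the instance $Q^{\theta/j}$ is near $\nu$ and has the same best arm as $\theta$. Hence
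\[
(1+\eta)\,\cE(\cB,\theta/j)\ge\min\{\kappa,\ (1-\eta)\gamma(r(Q^{\theta/j}))\}.
\]
Since $\gamma$ is a rate, $j^2\gamma(r(Q^{\theta/j}))\to\gamma(\theta)$.

Dividing an $\mathcal N(\theta_k,1)$ reward by $j$ and splitting it gives $j^2$ independent $\mathcal N(\theta_k/j,1)$ rewards. So a strategy $\cB_j$ with budget $n$ can run $\cB$ on $\theta/j$ with budget $j^2(n-\sum_kf_k(p))$. These strategies do not depend on $\theta$, and
\[
\liminf_{j\to\infty}\cE(\cB_j,\theta)\ge\gamma'(\theta)\qquad\text{for all }\theta\in\Theta .
\]

\textbf{Step 2: a single strategy.} Let $\theta^1,\theta^2,\dots$ be dense in $\Theta$. For each $i$, choose $j_i$ and then $n_i$, with $n_i$ increasing to infinity, such that $\cB_{j_i}$ fails on $\theta^l$ with probability at most $\exp(-n(\gamma'(\theta^l)-1/i))$ for all $l\le i$ and $n\ge n_i$. Let $\cB_\infty$ use $\cB_{j_i}$ when $n_i\le n<n_{i+1}$. Then $\cE(\cB_\infty,\theta^l)\ge\gamma'(\theta^l)$ for every $l$.

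If $\theta^l$ has the same best arm as $\theta$, then \eqref{eq:holder} gives
\[
\cE(\cB_\infty,\theta)\ge\Big(1-\frac1q\Big)\gamma'(\theta^l)-\frac{q-1}2\sum_k\frac{(\theta_k-\theta_k^l)^2}{f_k(p)} .
\]
Let $\theta^l\to\theta$ and then $q\to\infty$. We obtain $\cE(\cB_\infty,\theta)\ge\gamma'(\theta)$ on all of $\Theta$. Since $\eta$ was arbitrary, $\gamma\in\cR_G(f(p))$.

\textbf{Step 3: two arms.} Let $K=2$, and consider a strategy for $\mathsf G(d)$ whose exponent is positive on all of $\Theta$. Given $\theta$ with gap $\Delta$, obtain $\theta'$ by moving the two means past each other. Take the moves proportional to $\sqrt{d_k}$, with total length $(1+\delta)\Delta$.

Under $\theta'$, the probability of naming the best arm of $\theta'$ tends to one. Applying \eqref{eq:kl} to this event, with $\theta$ and $\theta'$ exchanged, bounds the exponent at $\theta$ by
\[
\frac{(1+\delta)^2\Delta^2}{2(\sqrt{d_1}+\sqrt{d_2})^2}.
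\]
Let $\delta\to0$, set $d=f(p)$, and take the infimum over $p$. \qed

\subsection{Proof of Theorem~\ref{thm:certlower}}

Choose $\delta>0$ with $(1+\delta)^4<1+\eta$. Choose $p\in\cP$ with $1/H^*(\theta,f(p))\le(1+\delta)\gamma^*(\theta)$. Apply Lemma~\ref{lem:sim} with accuracy $\delta$, treating abstention as one more output. Let $Q^\epsilon$ be its instance at $\mu=\epsilon\theta$.

Let $\cA$ be a strategy as in the theorem, and let $\cB$ be its Gaussian simulation with budget $(1+\delta)n$. Let $N_k$ be one plus the expected number of pulls of arm $k$ by $\cB$ under $\mu$. Then $\sum_kf_k(p)N_k\le(1+\delta)n+O(1)$. By \eqref{eq:H}, some $k\ne*$ satisfies
\[
\frac{\epsilon^2\Delta_k^2}{2(1/N_*+1/N_k)}\le(1+\delta)^2\epsilon^2\gamma^*(\theta)\,n+O(1),
\]
where $\Delta_k$ is the gap in $\theta$.

Obtain $\mu'$ by lowering $\mu_*$ and raising $\mu_k$. Take the two moves in the ratio $1/N_*:1/N_k$, with total length $(1+\delta)\epsilon\Delta_k$. Then $\|\mu'\|_\infty=O(\epsilon)$ and $\mu'_k-\mu'_*=\delta\epsilon\Delta_k$. For all $\epsilon$ below a threshold that depends on neither $n$ nor $\cA$, the instance $Q^{\mu'}$ lies in $B(\nu,\rho)$, and arm $*$ is not optimal in it.

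Hence $\cB$ names $*$ with probability at most $e^{-gn}+e^{-\kappa n}$ under $\mu'$, and with probability tending to one under $\mu$. Applying \eqref{eq:kl}, dividing by $n$ and letting $n\to\infty$ gives
\[
\min\{g,\kappa\}\le(1+\delta)^4\epsilon^2\gamma^*(\theta).
\]
For small $\epsilon$, the right side is less than $\kappa$. It is also at most $(1+\eta)\gamma^*(r(Q^\epsilon))$, because $\gamma^*(r(Q^\epsilon))/\epsilon^2\to\gamma^*(\theta)$. This proves the theorem. \qed

\end{document}
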